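# On Minimax-Optimal Offline Reinforcement Learning from Adaptive Data: Look-Ahead Critics and a Fourth-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many adaptively collected episodes an offline learner needs in order to compete with every policy that its data support. We work in the framework of Nguyen-Tang and Arora: a general Bellman-closed value class of entropy $d$, with coverage measured by data diversity $C$. (i) We introduce *look-ahead* versions of their version-space, regularized and posterior-sampling critics. These make the actor's error horizon-free and, for general classes, lower the sample complexity by a factor of the horizon $H$, with no added assumption. Against comparators within relative entropy $R$ of the initial policy, $\tilde O(H^2CRd/\varepsilon^4)$ episodes suffice for normalized error $\varepsilon$. (ii) We prove a lower bound that matches this in $H$, $C$, $R$, $d$ and $\varepsilon$ simultaneously, up to logarithms. In particular, the minimax rate with $K$ adaptively collected episodes is $K^{-1/4}$ rather than $K^{-1/2}$.

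## 1. Introduction

An offline reinforcement learning (RL) agent must choose a policy from logged episodes alone. Logs rarely cover everything, so the natural goal is to do as well as each *comparator* policy that they do support. Logs also tend to come from systems that change their behavior in response to what they have seen. We study how much data this goal requires when the logs are adaptive and values are modeled by an arbitrary function class.

The standard method pairs a pessimistic critic with a multiplicative-weights actor (Xie et al., 2021; Zanette et al., 2021). Nguyen-Tang and Arora (2023), henceforth [NA], analyzed it for adaptive data under a weak notion of coverage, the data diversity $\mathcal C$. For critics based on version spaces (VS), regularized optimization (RO) and posterior sampling (PS), they obtained a sub-optimality of order
$$
Hb\sqrt{\frac{\mathcal C\,(d_{\mathcal F}+d_\Pi(T))}{K}}+Hb\sqrt{\frac{\ln|\mathcal A|}{T}} .
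$$
Here $b$ bounds the return, $T$ counts actor updates, and $d_{\mathcal F}$ and $d_\Pi(T)$ are the entropies of the value class and of the policies the actor can reach. For linear classes, $d_\Pi(T)$ is logarithmic in $T$. In general it is only bounded by about $Td_{\mathcal F}$. Each update then has a statistical cost, and the best $T$ gives the rate $K^{-1/4}$.

Li et al. (2026) later replaced $\ln|\mathcal A|$ in the actor's error by a KL divergence to the initial policy. On the negative side, Xi and Xie (2026) proved a lower bound of order $H^2/\varepsilon^2$ for independent samples, and Liu et al. (2026) showed that closedness under the greedy Bellman operator alone does not permit learning under partial coverage. These results leave open both the exponent of $\varepsilon$ and the power of $H$ in the setting of [NA].

We make two contributions, summarized in Table 1. (I) We strengthen the guarantees of [NA] for all three critics, replacing the second term above by one with no explicit dependence on the horizon. (II) We show that the resulting sample complexity is minimax optimal up to logarithms.

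| Result | Actor's error | Episodes for error $\varepsilon b$ |
|---|---|---|
| [NA] | $Hb\sqrt{\ln\lvert\mathcal A\rvert/T}$ | $H^4Cd\ln\lvert\mathcal A\rvert/\varepsilon^4$ |
| [NA] with the actor bound of Li et al. (2026) | $b\sqrt{HR/T}$ | $H^3CdR/\varepsilon^4$ |
| **Theorems 1 and 2** | $b\sqrt{R/T}$ | $H^2CdR/\varepsilon^4$ |
| **Theorem 3 (lower bound)** | | $H^2CdR/\varepsilon^4$ |

*Table 1. Bounds for a general value class and adaptive data, omitting logarithms. $R$ bounds the comparator's trajectory-level relative entropy; the choice $R=H\ln|\mathcal A|$ covers all comparators. The second row is our translation to episodic MDPs.*

**Overview of techniques.** A look-ahead critic evaluates the policy that its own output *would create*, rather than the current policy. This removes the stability term from the actor's regret, as in "be the leader" (Kalai and Vempala, 2005) and the proximal point method (Chen and Teboulle, 1993). The price is that the learner must deploy the current policy. Pessimism lets us bound this price in the true MDP, where a single change of measure over trajectories replaces $H$ stagewise bounds. The closest idea we know is that of Moulin and Neu (2023), who control consecutive occupancy measures through KL regularization in online RL. Foster et al. (2024) use a related change of measure in imitation learning.

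In the lower bound, the logger first samples some transitions and finds actions whose observed statistics are exactly balanced. It then collects reward data that support a policy playing those very actions. That policy must hedge against a hidden sign, and the selection has left the data with no information about the sign. The selected actions are encoded in a small reward class by a random access code (Ambainis et al., 2002). Adaptive selection is known to inflate errors in linear regression (see Chandak et al., 2026, Appendix C) and in Bayesian data analysis (Elder, 2016). Here it changes the exponent of the minimax rate.

## 2. Background and problem formulation

### 2.1 Episodic Markov decision process

The MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, kernels $P_h$, mean rewards $r_h$ and a fixed initial state $s_1$. Under every policy, each reward and the total reward lie in $[-b,b]$ almost surely, where $b\ge1$. We write $g(s,\pi_h)=\mathbb E_{a\sim\pi_h(\cdot|s)}g(s,a)$ and
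$$
(\mathbb T_h^\pi g)(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot|s,a)}\,g(s',\pi_{h+1}).
$$
Let $J(\pi)$ be the expected return, $\pi^*$ an optimal policy, and $\Delta(\pi)=J(\pi^*)-J(\pi)\in[0,2b]$. The notation $\lesssim$ hides absolute constants. We assume that the required measurability holds and that minima are attained.

### 2.2 Offline data generation

The dataset $\mathcal D$ consists of $K$ episodes $(s_h^k,a_h^k,r_h^k)_{h\le H}$. Episode $k$ follows a policy $\mu^k$ that may be any function of the earlier episodes. We put
$$
\|g\|_{\mu,h}^2=\frac1K\sum_{k=1}^K\mathbb E_{\mu^k}\,g(s_h,a_h)^2,\qquad \mathrm{SubOpt}_\pi(\hat\pi)=J(\pi)-J(\hat\pi).
$$
A mixture $\hat\pi$ draws one component per episode, so $J(\hat\pi)$ is the average value of its components.

### 2.3 Policy and function classes

Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where each $\mathcal F_h$ consists of functions $\mathcal S\times\mathcal A\to[-b,b]$, and let $\mathcal F_{H+1}=\{0\}$. Fix an initial policy $\pi^0$, which [NA] take to be uniform. The class $\Pi(T)$ is the product over $h$ of
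$$
\Pi_h(T)=\Big\{\pi_h\propto\pi_h^0\exp\Big(\eta\sum_{i\le t}g_i\Big):\ t\le T,\ g_i\in\mathcal F_h,\ \eta\in[0,1]\Big\}.
$$
We use the closedness assumption of [NA]. Their separate realizability assumption is not needed.

**Assumption 2.1 (Restricted Bellman closedness).** For every $h$, $T$, $f'\in\mathcal F_{h+1}$ and $\tilde\pi\in\Pi(T)$, some $g\in\mathcal F_h$ satisfies $\|g-\mathbb T_h^{\tilde\pi}f'\|_\infty\le\nu_h$.

We call such a $g$ *admissible*, and write $\bar\nu=\sum_h\nu_h$.

### 2.4 Effective sizes

Let $d_{\mathcal F}(\epsilon)$ be the largest log $\epsilon$-covering number of an $\mathcal F_h$ in supremum norm. Let $d_\Pi(\epsilon,T)$ be that of a $\Pi_h(T)$ in the metric $\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. For PS we also fix priors $p_{0,h}$ on $\mathcal F_h$, and numbers $d_{0,h}$ such that the admissible set always has prior mass at least $e^{-d_{0,h}}$. Put $d_0=\sum_hd_{0,h}$.

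The KL divergence between the trajectory laws of two policies is
$$
\mathsf D(\pi,\sigma)=\sum_h\mathbb E_\pi\,\mathrm{KL}\big(\pi_h(\cdot|s_h)\,\|\,\sigma_h(\cdot|s_h)\big).
$$
We measure a comparator by $R(\pi)=\mathsf D(\pi,\pi^0)$. For finite $\mathcal A$ and uniform $\pi^0$, every policy has $R(\pi)\le H\ln|\mathcal A|$.

## 3. Algorithms

Fix a step size $\eta$. For a policy $\sigma$ and $f\in\mathcal F$, the *look-ahead policy* is
$$
\sigma[f]_h(a|s)\propto\sigma_h(a|s)\,e^{\eta f_h(s,a)}.
$$

> **Algorithm 1 (Look-ahead policy optimization).** For $t=1,\dots,T$, obtain $f^t$ from a critic with current policy $\sigma=\pi^{t-1}$, and set $\pi^t=\sigma[f^t]$. Return the uniform mixture $\hat\pi$ of $\pi^0,\dots,\pi^{T-1}$.

Given $\sigma$, the critics use
$$
\begin{aligned}
v(f)&=f_1(s_1,\sigma[f]_1),\\
\hat L_h(g,f_{h+1})&=\sum_{k=1}^K\big(g(s_h^k,a_h^k)-r_h^k-f_{h+1}(s_{h+1}^k,\sigma[f]_{h+1})\big)^2,\\
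\mathcal L_h(f)&=\frac1K\Big(\hat L_h(f_h,f_{h+1})-\inf_{g\in\mathcal F_h}\hat L_h(g,f_{h+1})\Big).
\end{aligned}
$$
Note that $\sigma[f]_{h+1}$ depends on $f$ only through $f_{h+1}$. For a large absolute constant $c_0$, let
$$
\alpha=c_0b^2\Big(\frac{d_{\mathcal F}(\epsilon)+d_\Pi(\epsilon,T)+\ln(2H/\delta)}{K}+\epsilon\Big),\qquad \alpha_h=\tfrac32\nu_h^2+2\alpha .
$$

**Look-ahead VS critic.** Minimize $v(f)$ over $\mathcal F$ subject to $\mathcal L_h(f)\le\alpha_h$ for all $h$. If no $f$ is feasible, return any element of $\mathcal F$.

**Look-ahead RO critic.** Minimize $v(f)+\lambda\sum_h\mathcal L_h(f)$ over $\mathcal F$.

**Look-ahead PS critic.** Sample from $p(df)\propto e^{-Kv(f)/(\lambda b^2)}q(df)$, where
$$
q(df)=\prod_{h=1}^H\frac{e^{-\hat L_h(f_h,f_{h+1})/b^2}\,p_{0,h}(df_h)}{\mathbb E_{g\sim p_{0,h}}\,e^{-\hat L_h(g,f_{h+1})/b^2}} .
$$

Replacing $\sigma[f]$ by $\sigma$ gives back the critics of [NA], up to parameter choices. The normalization in $q$ is due to Dann et al. (2021).

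## 4. Main results

### 4.1 Data diversity

We use the coverage measure of [NA] unchanged.

**Definition 1.** $\mathcal C(\pi;\epsilon_c)$ is the smallest $C\ge0$ such that
$$
\big(\mathbb E_\pi\,g(s_h,a_h)\big)^2\le C\|g\|_{\mu,h}^2+\epsilon_c\qquad\text{for all }h\text{ and all }g\in\mathcal F_h-\mathcal F_h .
$$

Under adaptive collection this quantity is random, and so is the set of supported comparators. Guarantees are therefore stated for all comparators at once.

### 4.2 Offline learning guarantees

Let $W=2\sum_h\alpha_h$ for VS and RO. For PS, add $b^2(2d_0+\ln(1/\delta))/K$ to $W$.

**Theorem 1 (Guarantees for look-ahead critics).** Suppose Assumption 2.1 holds. Fix $T\ge1$, $\epsilon,\lambda>0$, $\delta\in(0,1)$ and $0<\eta\le1/(64b)$, and run Algorithm 1 with any of the three critics. With probability at least $1-2\delta$, for all policies $\pi$ and all $\epsilon_c\ge0$,
$$
\mathrm{SubOpt}_\pi(\hat\pi)\lesssim\lambda W+\frac{H\,\mathcal C(\pi;\epsilon_c)}{\lambda}+H\sqrt{\epsilon_c}+\bar\nu+\frac{R(\pi)}{\eta T}+\eta b\,\Delta(\pi).
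$$
For VS, the bound holds for all $\lambda>0$ simultaneously.

The next result selects $\eta$ and $T$ from the data, without knowing the comparator's diversity or relative entropy.

**Theorem 2 (A rate for general classes).** Suppose Assumption 2.1 holds with $\bar\nu=0$, and let $d=d_{\mathcal F}(1/(4K^2))+\ln(3bHK/\delta)$. Run Algorithm 1 with the VS critic for each $T\in[K]$ and $\eta\in\{j/(64bK):j\in[K]\}$, using $\epsilon=1/K$ and confidence parameter $\delta/K$. Return the output $\hat\pi$ of the run with the largest score
$$
\frac1T\sum_{t=1}^Tf_1^t(s_1,\pi_1^t)-64\eta b^2 .
$$
With probability at least $1-\delta$, for all policies $\pi$,
$$
\mathrm{SubOpt}_\pi(\hat\pi)\lesssim b\sqrt H\left(\frac{(1+\mathcal C(\pi;1/K))\,(1+R(\pi))\,d}{K}\right)^{1/4}.
$$

**Theorem 3 (Matching lower bound).** There are absolute constants $c,c_1>0$ with the following property. Let $H\ge2$, $D\ge1$, $\ell\ge1$ and $K$ be integers, let $b\ge1$ and $C\ge c_1$, and suppose that $\ell\ge\ln K$ and $K\ge c_1CH^2D\ell$. Then there exist

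- finite spaces $\mathcal S$ and $\mathcal A$ with $\ln|\mathcal A|\le c_1\ell$,
- a class $\mathcal F$ with $d_{\mathcal F}(\epsilon)\le c_1D\ln(bK/\epsilon)$ for all $\epsilon\in(0,1]$,
- a finite family of MDPs, each satisfying $\mathbb T_h^{\tilde\pi}\mathcal F_{h+1}\subseteq\mathcal F_h$ for *every* policy $\tilde\pi$, and
- one adaptive data-collection rule,

such that every algorithm, even one that knows all these objects, satisfies on some MDP in the family
$$
\mathbb E\Big[\sup_{\pi:\ \mathcal C(\pi;0)\le C,\ R(\pi)\le c_1\ell}\mathrm{SubOpt}_\pi(\hat\pi)\Big]\ \ge\ \frac{c\,b\sqrt H}{\sqrt{\ln K}}\left(\frac{C\,\ell\,D}{K}\right)^{1/4}.
$$
Here $\pi^0$ is uniform, and the supremum is almost surely over a nonempty set.

Three consequences follow.

**(I) The minimax rate.** Take $\delta=1/K$ in Theorem 2. Throughout the range of Theorem 3, the two bounds then agree in every parameter up to logarithms. In particular, no algorithm achieves the bound of [NA] with the policy entropy deleted.

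**(II) A horizon-free actor.** If $R(\pi)\le R\le T$, the choice $\eta=\sqrt{R/T}/(64b)$ makes the last two terms of Theorem 1 of order $b\sqrt{R/T}$. For unrestricted comparators this is $b\sqrt{H\ln|\mathcal A|/T}$, a factor $\sqrt H$ below the corresponding term of [NA].

**(III) Near-optimal comparators.** With $\eta=1/(64b)$, those two terms are of order $bR(\pi)/T+\Delta(\pi)$. The actor thus converges at rate $1/T$ against any optimal policy. For a general class, tuning $T$ then improves the rate from $K^{-1/4}$ to $K^{-1/3}$.

### 4.3 Extended discussion

**Comparison of the remaining terms with [NA].** The parameter $\lambda$ of [NA] corresponds to our $K/\lambda$ for VS and RO. After this substitution, the first two terms of Theorem 1 are no larger than theirs, up to constants. Our PS guarantee holds with high probability, while theirs holds in expectation.

[NA] print $H\epsilon_c$ where we have $H\sqrt{\epsilon_c}$. The root is needed in their bound too, because Definition 1 adds $\epsilon_c$ to a square. For example, take a three-armed bandit with $\mathcal F=\{(0,x,-x),(0,-x,x)\}$ and log only the first arm. Then $\mathcal C(\pi;4x^2)=0$ for every $\pi$, yet every learner loses at least $x$ in expectation on one of the two instances.

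**What is not settled.** If comparators are restricted only through $|\mathcal A|$, our bounds place the sample complexity between $H^2$ and $H^3$ times $Cd\ln|\mathcal A|/\varepsilon^4$, against $H^4$ in [NA]. We do not close that last factor. Theorem 3 relies on adaptive collection and a nonconvex class, and makes no claim about independent episodes. For linear classes, [NA] already obtain $K^{-1/2}$, and our gain there is a factor $H$ in the number of critic calls. We do not address the computational cost of a call.

## 5. Conclusion

A pessimistic critic that anticipates the actor's next step saves a factor of the horizon in the sample complexity of offline RL with general value classes. For adaptive data, with comparators measured by diversity and relative entropy, the resulting fourth-root rate is optimal up to logarithms.

## Appendix A. Preparation

Fix a round with current policy $\sigma$, and define
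$$
\mathcal E_h(f)=\mathbb T_h^{\sigma[f]}f_{h+1}-f_h,\qquad e_h(f)=\|\mathcal E_h(f)\|_{\mu,h},
$$
$$
\mathcal G=\{f\in\mathcal F:\ \|\mathcal E_h(f)\|_\infty\le\nu_h\text{ for all }h\}.
$$
The set $\mathcal G$ is nonempty. Indeed, choose $f_H,\dots,f_1$ in this order. Once $f_{h+1}$ is chosen, $\sigma[f]_{h+1}\in\Pi_{h+1}(T)$ is determined, and Assumption 2.1 supplies $f_h$.

### A.1 Error decomposition

**Lemma A.1.** For every $f\in\mathcal F$ and every $\pi$ with $\mathsf D(\pi,\sigma)<\infty$,
$$
J(\sigma[f])-v(f)=\sum_h\mathbb E_{\sigma[f]}\,\mathcal E_h(f),\tag{1}
$$
$$
J(\pi)-v(f)\le\sum_h\mathbb E_\pi\,\mathcal E_h(f)+\frac{\mathsf D(\pi,\sigma)-\mathsf D(\pi,\sigma[f])}{\eta}.\tag{2}
$$

*Proof.* Put $\sigma'=\sigma[f]$. Telescoping along a trajectory of $\pi$ gives
$$
J(\pi)-v(f)=\sum_h\mathbb E_\pi\,\mathcal E_h(f)+\sum_h\mathbb E_\pi\big[f_h(s_h,\pi_h)-f_h(s_h,\sigma_h')\big].
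$$
Taking $\pi=\sigma'$ proves (1). At each state, $\eta f_h$ equals $\ln(\sigma_h'/\sigma_h)$ up to an additive constant. Hence
$$
\eta\big(f_h(s,\pi_h)-f_h(s,\sigma_h')\big)=\mathrm{KL}(\pi_h\|\sigma_h)-\mathrm{KL}(\pi_h\|\sigma_h')-\mathrm{KL}(\sigma_h'\|\sigma_h).
$$
Dropping the last term proves (2). ∎

### A.2 The cost of looking ahead

The next lemma is the step that saves the horizon.

**Lemma A.2.** Every $f\in\mathcal G$ satisfies
$$
v(f)\le U(\sigma):=J(\sigma)+32\eta b\,\Delta(\sigma)+3\bar\nu .
$$

*Proof.* Let $\sigma'=\sigma[f]$ and $\Gamma=J(\sigma')-J(\sigma)$. By (1), $v(f)\le J(\sigma)+\Gamma+\bar\nu$, so we may assume $\Gamma>2\bar\nu$. Applying (2) with $\pi=\sigma$ gives
$$
\mathsf D(\sigma,\sigma')\le\eta\big(v(f)-J(\sigma)+\bar\nu\big)\le2\eta\Gamma .
$$

Let $V^*$ and $Q^*$ be the optimal value functions. Put $Y_h=V_h^*(s_h)-Q_h^*(s_h,a_h)\ge0$ and $Y=\sum_hY_h$. For any policy $\pi$ we have $\mathbb E_\pi Y=\Delta(\pi)$. Since returns lie in $[-b,b]$, almost surely
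$$
\mathbb E_\pi\Big[\sum_{i\ge h}Y_i\,\Big|\,s_h,a_h\Big]=V_h^*(s_h)-Q_h^\pi(s_h,a_h)\le2b .
$$
From $Y^2\le2\sum_hY_h\sum_{i\ge h}Y_i$ we obtain $\mathbb E_\pi Y^2\le4b\Delta(\pi)$.

Let $p$ and $p'$ be the trajectory densities of $\sigma$ and $\sigma'$. We use Cauchy–Schwarz, the bound $\int(\sqrt p-\sqrt{p'})^2\le\mathsf D(\sigma,\sigma')$, and $\Delta(\sigma')\le\Delta(\sigma)$:
$$
\Gamma^2=\Big(\int Y(p-p')\Big)^2\le2\big(\mathbb E_\sigma Y^2+\mathbb E_{\sigma'}Y^2\big)\mathsf D(\sigma,\sigma')\le16b\Delta(\sigma)\cdot2\eta\Gamma .
$$
Thus $\Gamma\le32\eta b\Delta(\sigma)$. ∎

### A.3 Concentration and decoupling

The two lemmas below are standard and follow the approach of [NA].

**Lemma A.3.** With probability at least $1-\delta$, the following holds for all $h$, $g\in\mathcal F_h$, $f'\in\mathcal F_{h+1}$ and $\tilde\pi\in\Pi(T)$. Put $g^*=\mathbb T_h^{\tilde\pi}f'$, $y_k=r_h^k+f'(s_{h+1}^k,\tilde\pi_{h+1})$ and
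$$
X(g)=\frac1K\sum_k\big[(g(s_h^k,a_h^k)-y_k)^2-(g^*(s_h^k,a_h^k)-y_k)^2\big].
$$
Then
$$
\tfrac12\|g-g^*\|_{\mu,h}^2-\alpha\le X(g)\le\tfrac32\|g-g^*\|_{\mu,h}^2+\alpha .
$$

*Proof.* Fix $(h,g,f',\tilde\pi)$. The $k$th summand equals $(g-g^*)(g+g^*-2y_k)$, so its absolute value is at most $21b^2$. Given the earlier episodes, its mean is $\mathbb E_{\mu^k}(g-g^*)^2$, and its second moment is at most $49b^2$ times that mean.

We use the following form of the inequality of Freedman (1975). For martingale differences $Z_k\le B$, with probability at least $1-\delta'$,
$$
\sum_kZ_k\le B^{-1}\sum_k\mathbb E[Z_k^2\mid\text{past}]+B\ln(1/\delta').
$$
Apply it with $B=98b^2$ to the centered summands and to their negatives. Take a union bound over $h$ and over $\epsilon$-covers of the three classes. Moving to the nearest point of the covers changes $g$, $g^*$ and $y_k$ by at most $2b\epsilon$. It therefore changes $X(g)$ and $\|g-g^*\|_{\mu,h}^2$ by $O(b^2\epsilon)$. ∎

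On this event, Assumption 2.1 gives $-\alpha\le\inf_gX(g)\le\frac32\nu_h^2+\alpha$. Since $\sigma[f]\in\Pi(T)$, in every round and for every $f\in\mathcal F$,
$$
\tfrac12e_h(f)^2-\alpha_h\le\mathcal L_h(f)\le\tfrac32e_h(f)^2+2\alpha.\tag{3}
$$
In particular, $\mathcal L_h\le\alpha_h$ on $\mathcal G$.

**Lemma A.4.** For all $f\in\mathcal F$, $\pi$ and $\epsilon_c\ge0$ with $\mathcal C(\pi;\epsilon_c)<\infty$,
$$
\mathbb E_\pi\,\mathcal E_h(f)\le\sqrt{\mathcal C(\pi;\epsilon_c)}\,\big(e_h(f)+\nu_h\big)+\sqrt{\epsilon_c}+\nu_h .
$$

*Proof.* Let $g$ be admissible for $f_{h+1}$ and $\sigma[f]$. Then $g-f_h\in\mathcal F_h-\mathcal F_h$ is uniformly within $\nu_h$ of $\mathcal E_h(f)$. Apply Definition 1 to $g-f_h$. ∎

## Appendix B. Proof of Theorem 1

Fix a dataset in the event of Lemma A.3. Write $v_t=v(f^t)$, $e_{t,h}=e_h(f^t)$ and $U_t=U(\pi^{t-1})$, each computed in round $t$.

**Step 1: The critics.** We show that each critic satisfies
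$$
\frac1T\sum_t\Big(v_t+\frac\lambda2\sum_he_{t,h}^2-U_t\Big)\le\lambda W.\tag{4}
$$

*VS.* All elements of $\mathcal G$ are feasible. Lemma A.2 and (3) therefore give
$$
v_t\le U_t,\qquad e_{t,h}^2\le4\alpha_h.\tag{5}
$$
This implies (4) for every $\lambda$.

*RO.* By (3), and by comparing $f^t$ with an element of $\mathcal G$,
$$
v_t+\lambda\sum_h\big(\tfrac12e_{t,h}^2-\alpha_h\big)\le v_t+\lambda\sum_h\mathcal L_h(f^t)\le U_t+\lambda\sum_h\alpha_h .
$$

*PS.* Put $M=K/b^2$. Under $q$, the sequence $f_H,\dots,f_1$ is a Markov chain. Given $f_{h+1}$, the law of $f_h$ is $e^{-MX(f_h)}p_{0,h}(df_h)/Z_h$, where $X$ is as in Lemma A.3 and $Z_h$ normalizes.

By that lemma, the integral of $e^{-MX}$ over the admissible set is at least
$$
z_h=\exp\big(-d_{0,h}-M(\tfrac32\nu_h^2+\alpha)\big),
$$
and $z_h\le Z_h\le e^{M\alpha}$. So, given $f_{h+1}$, the function $f_h$ is admissible with probability at least $z_he^{-M\alpha}$, and $e^{Me_h(f)^2/2}$ has mean at most $e^{M\alpha}/z_h$. With $B=d_0+M\sum_h\alpha_h$, this gives
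$$
q(\mathcal G)\ge e^{-B},\qquad\mathbb E_q\,e^{\frac M2\sum_he_h(f)^2}\le e^B .
$$
Since $v\le U_t$ on $\mathcal G$,
$$
\mathbb E_p\exp\Big(\frac M\lambda(v-U_t)+\frac M2\sum_he_h^2\Big)=\frac{\mathbb E_q\,e^{\frac M2\sum_he_h^2}}{\mathbb E_q\,e^{-\frac M\lambda(v-U_t)}}\le e^{2B}.
$$
This holds conditionally on all earlier rounds. Multiplying over $t$ and applying Markov's inequality gives (4) with probability at least $1-\delta$.

**Step 2: The actor.** We may assume that $R(\pi)$ and $\mathcal C=\mathcal C(\pi;\epsilon_c)$ are finite. Average (2) over the rounds. The divergences telescope, so Lemma A.4 gives
$$
J(\pi)-\frac1T\sum_tv_t\le\frac{\sqrt{\mathcal C}}T\sum_{t,h}(e_{t,h}+\nu_h)+H\sqrt{\epsilon_c}+\bar\nu+\frac{R(\pi)}{\eta T}.\tag{6}
$$

**Step 3: Combining the bounds.** We have $\sqrt{\mathcal C}(e+\nu)\le\frac\lambda2(e^2+\nu^2)+\mathcal C/\lambda$ and $\sum_h\nu_h^2\le W$. Then (4) and (6) yield
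$$
\mathrm{SubOpt}_\pi(\hat\pi)\le2\lambda W+\frac{H\mathcal C}\lambda+H\sqrt{\epsilon_c}+4\bar\nu+\frac{R(\pi)}{\eta T}+32\eta b\,\Delta(\hat\pi).
$$
Finally, $\Delta(\hat\pi)=\Delta(\pi)+\mathrm{SubOpt}_\pi(\hat\pi)$ and $32\eta b\le\frac12$. Rearranging proves the theorem. ∎

## Appendix C. Proof of Theorem 2

To cover $\Pi_h(T)$ for $T\le K$, round each $g_i$ to accuracy $1/(4K^2)$ and $\eta$ to accuracy $1/(4bK^2)$. The logits move by at most $1/(2K)$, so the policy moves by at most $1/K$. Hence $d_\Pi(1/K,T)\lesssim Td$ and $\alpha\lesssim b^2Td/K$.

The event of Lemma A.3 does not depend on $\eta$. It therefore holds for all runs with probability at least $1-\delta$. On this event, (5) and $\Delta\le2b$ show that each run's score is at most the value of its output. Put $\bar C=1+\mathcal C(\pi;1/K)$ and $\bar R=1+R(\pi)$. By (5) and (6), for every pair $(\eta,T)$ in the grid,
$$
\mathrm{SubOpt}_\pi(\hat\pi)\le J(\pi)-\mathrm{score}(\eta,T)\lesssim Hb\sqrt{\frac{\bar CTd}K}+\frac{\bar R}{\eta T}+\eta b^2 .
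$$
Let $x=H^2\bar C\bar Rd/K\ge1/K$. If $x>1$, the claim is trivial. Otherwise take $T=\lceil\bar R/\sqrt x\rceil\le K$ and $\eta=\lceil Kx^{1/4}\rceil/(64bK)$. Each of the three terms is then $O(bx^{1/4})$. ∎

## Appendix D. Proof of Theorem 3

We first build a one-step problem, called a *unit*, and then place $D$ independent units at each stage after the first. We work with $b=5$ and rescale at the end. The constant $c_1$ is taken sufficiently large throughout.

### D.1 Parameters

Let $c_2$ be the constant of Lemma E.1, and set
$$
c_3=\max\{2,c_2\},\qquad m=\Big\lceil\sqrt{3c_3K/(CH^2D\ell)}\Big\rceil,\qquad N=m^2\ell .
$$
Then $m$ and $\ell$ exceed any prescribed absolute constant, $m\le K\le e^\ell$, and
$$
\frac{3c_3K}{CH^2D}\le N\le\frac{12c_3K}{CH^2D}.\tag{7}
$$
Take $n$, $n'$, $u_1,\dots,u_n$, $\bar x$ and $S(\cdot)$ from Lemma E.1.

Let $A=2^{6\ell}$ and $L=70\ell$. Fix $\phi(1),\dots,\phi(A)\in\{\pm1\}^L$ with $|\langle\phi(a),\phi(a')\rangle|\le L/2$ for $a\ne a'$. They exist because, by Hoeffding's inequality, random vectors fail with probability at most $A^2e^{-L/8}<1$.

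Let $\rho$ be the expected absolute value of the average of $n'$ independent uniform signs, so that $(3n')^{-1/2}\le\rho\le n'^{-1/2}$. Define $\Lambda$, $\kappa$ and $\gamma\in(0,1)$ by
$$
\Lambda=\sqrt{2\ln(4nL)},\qquad\kappa=\frac{\rho\sqrt m}\Lambda\le1,\qquad\frac{2\gamma}{1+\gamma^2}=\frac{\bar x}4 .
$$

Finally, let $\Omega=[n]\times[L]\times\{\pm1\}$. Fix signs $\psi_z(\omega)$, with $z$ ranging over at most $2|\Omega|$ values, such that $\mathbb E_z\psi_z(\omega)\psi_z(\omega')=0$ for uniform $z$ and $\omega\ne\omega'$. Distinct columns of a Hadamard matrix serve.

### D.2 The MDPs and the function class

**A unit.** Its hidden parameters are $\omega^\star=(j^\star,l^\star,\beta^\star)\in\Omega$ and $\theta\in\{\pm1\}^{m\times A}$. On entry, the agent sees one of two kinds of state, each with probability $\frac12$. It acts once, receives $r_{\omega^\star}$, and moves to a terminal state. For $\omega=(j,l,\beta)$, the reward $r_\omega\in[-1,1]$ is as follows.

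- A *main state* is a pair $(i,\xi)$. The context $i\in[m]$ is uniform. Given $i$, the coordinates $\xi_a$, $a\in[A]$, are independent, and $\xi_a$ is the average of two independent signs of mean $\gamma\theta_{i,a}$. The action $(a,\tau)\in[A]\times\{\pm1\}$ pays
$$
r_\omega=\tfrac\kappa2\,\tau\big(u_{j,i}\,\phi_l(a)+\beta\xi_a\big).
$$
- A *balancing state* is a uniform vector $o\in\{\pm1\}^n$. The action $(w_0,\dots,w_L)\in\{\pm1\}^{L+1}$ pays
$$
r_\omega=\tfrac12\big(o_jw_l+\beta w_0\big).
$$

All other actions at these states are *null* and pay zero. Terminal states are absorbing and pay zero.

**The chain.** Every stage has a *hub* state, and $s_1$ is the first hub. Each stage $h\ge2$ also has $D$ units, each with its own parameters. Hub $h$ offers these actions.

| Action | Reward | Next state |
|---|---|---|
| go | $0$ | a uniform unit of stage $h+1$ with probability $1/H$, otherwise the next hub |
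| skip | $-2/H$ | the next hub |
| enter$(g)$, for $g$ at stage $h+1$ | $-2$ | unit $g$ |
| query$(g,i,a)$, for $g$ at stage $h+1$ | $-2$ | a terminal state displaying $\beta^\star\theta_{i,a}$ of unit $g$ |
| probe$(g,E,z)$, for $g$ at stage $h$ | $r_{\omega^\star}$ of unit $g$ | terminal |

On probes we define $r_\omega=-2+\mathbf 1\{\omega\in E\}\psi_z(\omega)$. The set $E$ is either $\Omega$ or $\{j\}\times B\times\{\pm1\}$ with $j\in[n]$ and $B\subseteq[L]$. Hub $H$ has no enter or query actions, and the episode ends there. All rewards and returns lie in $[-5,5]$.

Let $|\mathcal A|$ be $H$ times the largest number of named actions at any state. Unnamed actions at a hub are copies of go. Then $\ln|\mathcal A|\lesssim\ell$, and at least a fraction $1-1/H$ of the actions at each hub are go.

**The class.** A function $f\in\mathcal F_h$ vanishes on terminal states and equals $-2$ on queries. On the states and probes of each unit $g$ of stage $h$, it equals $r_{\omega_g}$ for an arbitrary $\omega_g\in\Omega$. Its other values are
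$$
f(\mathrm{skip})=V_0-\frac2H,\qquad f(\mathrm{enter}(g))=V_g-2,\qquad f(\mathrm{go})=\Big(1-\frac1H\Big)V_0+\frac1{HD}\sum_gV_g.\tag{8}
$$
Here $|V_g|\le1$ and $|V_0|\le3+2(H-h)/H$ are arbitrary, except that all are zero when $h=H$.

Thus $|f|\le3+2(H-h+1)/H\le5$ on $\mathcal F_h$. For any $f'\in\mathcal F_{h+1}$ and any policy $\tilde\pi$, the backup $\mathbb T_h^{\tilde\pi}f'$ lies in $\mathcal F_h$. To see this, take the true $\omega_g$, let $V_0$ be $f'(\cdot,\tilde\pi_{h+1})$ at the next hub, and let $V_g$ be its mean on entering unit $g$. Moreover,
$$
d_{\mathcal F}(\epsilon)\le(D+1)\ln(1+10/\epsilon)+D\ln(2nL).
$$

### D.3 The data-collection rule

Each unit receives a fixed block of $2N+m+n$ episodes. The logger reaches the required hub by skipping, and proceeds in four phases.

1. Enter the unit $N$ times and play null. Call $a$ *tied* at $i$ if the values $\xi_a$ observed in context $i$ sum to zero. Declare failure if some context has no tied $a$. Otherwise let $y_i$ be the smallest tied $a$ at $i$.
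2. Query each $(i,y_i)$, and set
$$
\tau_i=-\beta^\star\theta_{i,y_i},\qquad\chi^l=(\tau_i\phi_l(y_i))_{i\le m},\qquad x_{jl}=\frac{\langle u_j,\chi^l\rangle}m,\qquad S_l=S(\chi^l).
$$
Declare failure if $\max_{j,l}|x_{jl}|>\Lambda/\sqrt m$.
3. For each $j\in[n]$, probe $E_j=\{j\}\times\{l:j\notin S_l\}\times\{\pm1\}$ once, with a fixed $z$. Declare failure if any reward differs from $-2$, that is, if $j^\star\notin S_{l^\star}$. Otherwise declare *success*.
4. Play $N$ random probes with uniform $z$. After success, use $E_j$ with uniform $j$. After failure, use $E=\Omega$.

A failure sends the logger directly to Phase 4. In all unused episodes it always skips. By (7) and $C\ge c_1$, the blocks occupy at most $HD(3+c_2)N\le K/2$ episodes. The rule uses only observed data, so it is the same for every MDP in the family.

### D.4 Analysis of one unit

Give all hidden parameters independent uniform priors. Each block depends only on its own unit, so the units remain independent given $\mathcal D$.

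**Lemma D.1.** Success has probability at least $1/(4c_2)$. Given data with success, the following three objects are independent:

- the pair $(j^\star,l^\star)$, which is uniform on $\{(j,l):j\in S_l\}$;
- the sign $\beta^\star$, which is uniform;
- the array $(\theta_{i,a})_{i,\,a\ne y_i}$.

*Proof.* The number of visits to a context in Phase 1 is binomial with mean $m\ell/2$. It exceeds $m\ell$ with probability at most $e^{-m\ell/6}$. Given $t\le m\ell$ visits, the indices $a$ are tied independently, each with probability
$$
\binom{2t}t4^{-t}(1-\gamma^2)^t\ge\frac{e^{-2\gamma^2m\ell}}{3m\ell}\ge\frac{e^{-5\ell/2}}3 .
$$
Here we used $\gamma\le\bar x/4$ and $m\ell\le e^{2\ell}$. Since $A\ge e^{4\ell}$, the expected number of ties is at least $e^\ell\ge m$. Phase 1 therefore fails with probability at most $m(e^{-m\ell/6}+e^{-m})\le\frac12$.

The likelihood of Phase 1 does not involve $\omega^\star$ and factorizes over the entries of $\theta$. The factor of a tied entry is the same for both signs. So, given Phase 1, the signs $\theta_{i,y_i}$ are independent and uniform, and independent of $\omega^\star$ and the other entries. The same is then true of the signs $\tau_i$.

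By Hoeffding's inequality, Phase 2 fails with probability at most $2nLe^{-\Lambda^2/2}=\frac12$. Phase 3 succeeds with probability $n'/n\ge1/c_2$, and then reveals only that $j^\star\in S_{l^\star}$. After success, every reward in Phase 4 equals $-2$ and reveals nothing more. ∎

Let $G^{\rm B}\in[-1,1]$ be the largest posterior mean reward in the unit over rules that depend only on $\mathcal D$ and the observed state.

**Lemma D.2.** After success, $G^{\rm B}\le\frac\rho4(1+0.95/\Lambda)$.

*Proof.* At a balancing state, the posterior mean of $o_{j^\star}w_{l^\star}+\beta^\star w_0$ is at most $\frac1L\sum_l|\frac1{n'}\sum_{j\in S_l}o_j|$. Its expectation over $o$ is $\rho$.

A main state $(i,\xi)$ itself carries information about $\beta^\star$. By Lemma D.1, it does so only through $\zeta=\tau_i\xi_{y_i}$, which is the average of two independent signs of mean $-\gamma\beta^\star$. Bayes' rule gives
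$$
\mathbb E[\beta^\star\mid\mathcal D,i,\xi]=-\frac{2\gamma}{1+\gamma^2}\,\zeta=-\frac{\bar x}4\zeta,\qquad\mathbb E[\zeta^2\mid\mathcal D,i]=\frac{1+\gamma^2}2\ge\frac12 .
$$
Define
$$
\mathrm{err}_i=\frac1L\sum_l\Big|\frac1{n'}\sum_{j\in S_l}u_{j,i}-\bar x\chi_i^l\Big|.
$$
Lemma E.1(b) gives $\frac1m\sum_i\mathrm{err}_i\le0.03/\sqrt m$. The posterior mean reward of $(a,\tau)$, divided by $\kappa/2$, is at most
$$
\bar x\,\tau\tau_i\frac{\langle\phi(a),\phi(y_i)\rangle}L-\frac{\bar x}4\,\zeta\tau\xi_a+\mathrm{err}_i .
$$
For $(a,\tau)=(y_i,\tau_i)$, this equals $\bar x(1-\zeta^2/4)+\mathrm{err}_i$. Every other action, including null, has value at most $\frac34\bar x+\mathrm{err}_i$, which is no larger. The average over main states is thus at most
$$
\frac78\bar x+\frac{0.03}{\sqrt m}\le\frac{0.95}{\sqrt m}.
$$
Altogether $G^{\rm B}\le\frac14(\rho+0.95\kappa/\sqrt m)$, as claimed. ∎

**The comparator's rule.** After failure, the comparator is greedy for $r_{\omega^\star}$. After success, it plays $(y_i,\tau_i)$ at main states. At balancing states it draws independent signs $\iota_{jl}$, for $j\in S_l$, with means
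$$
t_{jl}=1-\frac{\sqrt m\,x_{jl}-1}\Lambda ,
$$
which lie in $[0,1]$ by Lemma E.1(a). It plays $w_l=\operatorname{sign}\sum_{j\in S_l}\iota_{jl}o_j$ for $l\ge1$, and a random sign $w_0$ of mean $\kappa\gamma\beta^\star$.

Let $G(\omega)$ be the mean of $r_\omega$ under this rule and the true distribution of states.

**Lemma D.3.** For all $\omega,\omega'\in\Omega$,
$$
(G(\omega)-G(\omega'))^2\le c_3\,\mathbb E_{\rm probe}(r_\omega-r_{\omega'})^2,\tag{9}
$$
where the expectation is over one random probe of Phase 4. Moreover,
$$
\mathbb E[G(\omega^\star)\mid\mathcal D]\ge G^{\rm B}+\frac\rho{80\Lambda}\,\mathbf 1\{\text{success}\}.\tag{10}
$$

*Proof.* After failure, the left side of (9) is at most $4$, and the expectation on the right equals $2$ for $\omega\ne\omega'$. Inequality (10) holds because the comparator's rule is optimal.

After success, $\tau_i\xi_{y_i}$ has mean $-\gamma\beta^\star$, so the choice of $w_0$ cancels the terms involving $\beta$. By symmetry, $\mathbb E[o_jw_l]=\rho t_{jl}$ for $j\in S_l$, and it is zero otherwise. Therefore
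$$
G(j,l,\beta)=\begin{cases}\frac14(\kappa x_{jl}+\rho t_{jl})=\frac\rho4(1+1/\Lambda),&j\in S_l,\\[2pt]\frac14\kappa x_{jl},&j\notin S_l.\end{cases}
$$
With Lemma D.2, this proves (10).

The check in Phase 2 gives $|\kappa x_{jl}|\le\rho$, so $|G|\le\rho/2$ everywhere. If both hypotheses fall in the first case, the left side of (9) is zero. Otherwise we may suppose that $\omega\in E_j$ and $\omega'\ne\omega$. The probe uses index $j$ with probability $1/n$, and then $\mathbb E_z(r_\omega-r_{\omega'})^2\ge1$. Since $\rho^2\le1/n'\le c_2/n$, inequality (9) follows. ∎

### D.5 Completing the proof

Let $\pi$ be uniform over the copies of go at hubs, uniform at terminal states, and equal to the rule above in each unit.

**Step 1: Relative entropy.** An episode visits at most one unit. Hence
$$
R(\pi)\le-H\ln(1-1/H)+\ln|\mathcal A|\le c_1\ell .
$$

**Step 2: Data diversity.** Let $\varphi=f-f'$, where $f,f'\in\mathcal F_h$ have unit parameters $\omega_g$ and $\omega_g'$. The policy $\pi$ reaches any given unit with probability at most $1/(HD)$. By (8),
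$$
|\mathbb E_\pi\varphi|\le|\varphi(\mathrm{skip})|+\frac1{HD}\sum_g|\varphi(\mathrm{enter}(g))|+\frac1{HD}\sum_g|G_g(\omega_g)-G_g(\omega_g')| .
$$
The first sum runs over the units of stage $h+1$, and the second over those of stage $h$. Counting the all-skip episodes and Phases 1 and 4 gives
$$
\|\varphi\|_{\mu,h}^2\ge\frac12\varphi(\mathrm{skip})^2+\frac NK\sum_g\varphi(\mathrm{enter}(g))^2+\frac NK\sum_g\mathbb E_{\text{probe of }g}\,\varphi^2 .
$$
Cauchy–Schwarz, (9) and (7) now show that, almost surely,
$$
\mathcal C(\pi;0)\le\max\Big\{6,\ \frac{3c_3K}{H^2DN}\Big\}\le C .
$$

**Step 3: Sub-optimality.** Condition on $\mathcal D$. A new episode reveals nothing about the parameters while it stays on the hubs. So the posterior mean value of any $\hat\pi$ is at most the optimal value of the chain in which unit $g$ pays $G_g^{\rm B}$ and probes pay their posterior means.

In that chain, always playing go is optimal, by backward induction. Its value lies in $[-1,1]$, while entering, querying and probing are worth at most $-1$. If the next hub has value $V\in[-1,1]$, then go is worth at least $(1-1/H)V-1/H\ge V-2/H$, which is the value of skip.

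Always playing go reaches a unit with probability $1-(1-1/H)^{H-1}\ge\frac12$. Inequality (10) and Lemma D.1 therefore give
$$
\mathbb E\big[J(\pi)-J(\hat\pi)\big]\ge\frac12\cdot\frac1{4c_2}\cdot\frac\rho{80\Lambda}\gtrsim\frac1{\sqrt{m\ln K}}\gtrsim\frac{\sqrt H}{\sqrt{\ln K}}\Big(\frac{C\ell D}K\Big)^{1/4}.
$$
This is an average over the prior, so it holds for some MDP in the family. Multiplying all rewards and $\mathcal F$ by $b/5$ leaves $\mathcal C(\pi;0)$ and $R(\pi)$ unchanged, and completes the proof. ∎

## Appendix E. A support lemma

**Lemma E.1.** There is an absolute constant $c_2$ with the following property. For every $m\ge c_2$, there are integers $m\le n'\le n\le c_2m$ with $n'$ odd, vectors $u_1,\dots,u_n\in\{\pm1\}^m$, and a number $\bar x\in[1/\sqrt m,\,1.05/\sqrt m]$, such that every $\chi\in\{\pm1\}^m$ has a set $S(\chi)\subseteq[n]$ of size $n'$ satisfying

(a) $\sqrt m\le\langle u_j,\chi\rangle\le1.05\sqrt m$ for all $j\in S(\chi)$;

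(b) $\big\|\frac1{n'}\sum_{j\in S(\chi)}u_j-\bar x\chi\big\|_1\le0.03\sqrt m$.

*Proof.* Draw an infinite sequence $u_1,u_2,\dots$ of independent uniform sign vectors. By the central limit theorem, for large $m$ each satisfies the condition in (a) with probability at least an absolute constant $p>0$. Let $S(\chi)$ consist of the first $n'$ indices that do, and set $n=\lceil2n'/p\rceil$. A Chernoff bound gives $\Pr(S(\chi)\not\subseteq[n])\le e^{-n'/4}$.

The selected vectors are independent draws from the uniform law conditioned on (a). By symmetry their mean is $\bar x\chi$, where $\bar x$ lies in the stated range and does not depend on $\chi$.

For each $w\in\{\pm1\}^m$, this conditional law satisfies $\Pr(|\langle u,w\rangle|>t\sqrt m)\le(2/p)e^{-t^2/2}$. Thus $\langle u,w\rangle/\sqrt m$ is sub-Gaussian with an absolute constant. For some absolute $c'>0$, it follows that
$$
\Pr\Big(\Big\langle\frac1{n'}\sum_{j\in S(\chi)}u_j-\bar x\chi,\ w\Big\rangle>0.03\sqrt m\Big)\le e^{-c'n'} .
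$$
The $\ell_1$ norm in (b) is the maximum of this inner product over $w$. A union bound over $\chi$ and $w$ bounds the total failure probability by $2^me^{-n'/4}+4^me^{-c'n'}$. This is below one when $n'$ is the first odd integer above a sufficiently large constant multiple of $m$. ∎
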